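# A short proof of dwell-time criteria for strong exponential stability of switched impulsive systems with mode-constrained switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong exponential bound for an impulsive system decreases with both the elapsed time and the number of jumps. Vallarella, Mancilla-Aguilar and Haimovich derived such bounds, with explicit constants, for switched impulsive systems that admit multiple Lyapunov-type functions, obey direct or reverse average dwell-time constraints, and satisfy a balance inequality between growth and decay. We give a short, self-contained proof of their general criterion, with the same decay rate and an overshoot that is never larger. After each Lyapunov-type function is multiplied by a suitable constant, all switchings share one gain bound and can be treated as one more type of impulse. The criterion then follows from one nonincreasing function and one linear identity. We also deduce their activation-time criterion. Its stability conclusion holds as stated, but its constants need two provisos, and examples show that neither can be omitted.

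## 1. Introduction

In a switched impulsive system, a switching signal selects the differential equation in force, and the state is reset at isolated instants (Lakshmikantham et al., 1989; Liberzon, 2003). A stability estimate for such a system is *strong* if it decays with the number of resets as well as with time. The distinction matters because decay in time alone does not guarantee robustness to inputs (Haimovich and Mancilla-Aguilar, 2020).

Stability is commonly obtained by restricting how often events occur and how long unstable modes stay active. Such restrictions include average dwell time (Hespanha and Morse, 1999), its reverse form (Hespanha et al., 2008), its mode-dependent form (Zhao et al., 2012), and activation-time bounds (Müller and Liberzon, 2012). When switchings follow a directed graph, dwell times can be estimated from its cycles (Karabacak, 2013; İlhan and Karabacak, 2016).

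Mancilla-Aguilar and Haimovich (2020) gave strong estimates for switched systems whose impulse times and switching times coincide. Vallarella et al. (2023), cited below as VMH, also allow impulses within each mode. Their general criterion is Theorem 3.3, and Theorem 3.10 is its explicit form under activation-time constraints. Their proof, the only one known to us, starts from an impulsive comparison estimate written with Dirac distributions. It cuts each switching sequence into blocks and a remainder. It then makes three separate dwell-time computations, for destabilizing switchings, stabilizing switchings and impulses within a mode. A six-case lemma selects the coefficients for Theorem 3.10.

In this paper, we prove the general criterion in two steps.

1. A constant rescaling of the Lyapunov-type functions gives all switchings the same gain bound. The order in which modes are visited then plays no further role, and one explicit function is nonincreasing along each solution (Lemma 2.3).
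2. Switchings now enter exactly as the other impulses do. All dwell-time constraints are used at once, by adding multiples of their slacks to an exponent (Theorem 3.2).

No comparison theorem, block count along trajectories or separate computation for switchings is needed. One formula for the multipliers also replaces the six-case lemma (Corollary 3.6).

The tools are classical. The rescaling is the scalar case of the extremal multinorm construction of Philippe et al. (2016), which descends from Rota and Strang (1960). Adding slacks is weak duality in linear programming. The use of mode sequences of length $L$ is due to VMH, and our multipliers are a reparametrization and slight extension of their coefficients. Our contribution is the shorter argument obtained by combining these ideas.

One statement of VMH cannot be proved literally, because the constants in their Theorem 3.10 can fail in two situations. We prove its stability conclusion under the original hypotheses, and its constants outside those two situations (Corollary 3.7). Their Theorem 3.3 needs no such qualification.

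Section 2 describes the setting and carries out the first step. Section 3 completes the proof and derives the activation-time results. Section 4 contains the two counterexamples and a numerical comparison, and Section 5 concludes.

## 2. Preliminaries

This section recalls the setting of VMH and proves the only trajectory estimate that we need.

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and $h(t^-)$ for the left limit of $h$ at $t$. By convention, $a/\infty=0$ and $\max\emptyset=-\infty$, and an empty product equals $1$.

### 2.2. Switched impulsive systems

Let $\mathcal I=\{1,\dots,N\}$ be the set of modes. Let $\mathcal J$ be a set of pairs $(i,j)$ of distinct modes, regarded as the edges of a directed graph. Consider

$$
\dot x(t)=f_{\nu(t)}(x(t))\quad (t\notin\sigma),\qquad
x(t)=g_{\nu(t^-),\nu(t)}(x(t^-))\quad (t\in\sigma). \tag{1}
$$

The maps $f_i,g_{i,j}:\mathbb R^d\to\mathbb R^d$ vanish at the origin, and the $f_i$ are locally Lipschitz. The set $\sigma\subset(0,\infty)$ of event times has finitely many points in each bounded interval. The signal $\nu:[0,\infty)\to\mathcal I$ is right-continuous and changes value only at event times, and only along edges in $\mathcal J$. These events are the *switchings*. The remaining events form the set $\mu$ of *nonswitching impulses*.

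A solution with $x(t_0)=x_0$ is right-continuous, has left limits, and is locally absolutely continuous between events. It satisfies the flow equation almost everywhere and the jump equation at the events later than $t_0$. For a set $\Lambda$ of pairs $(\nu,\mu)$, we denote the corresponding family of systems by $\Sigma_\Lambda$.

### 2.3. Stability definition

Let $n=n(t,t_0)$ be the number of events in $(t_0,t]$.

**Definition 2.1.** The family $\Sigma_\Lambda$ is *strongly globally uniformly exponentially stable* (S-GUES) if there are $K,\lambda>0$ such that all solutions of all its members satisfy

$$
|x(t)|\le K|x_0|\,e^{-\lambda(t-t_0+n)},\qquad t\ge t_0\ge0. \tag{2}
$$

### 2.4. A bound on state trajectories

**Assumption 2.2.** There are $C^1$ functions $V_i$ and constants $m\in\mathbb N$, $\bar\lambda(i)\in\mathbb R$ and $\underline K_i,\bar K_i,\bar r(i,j)>0$ such that

$$
\underline K_i|\xi|^m\le V_i(\xi)\le\bar K_i|\xi|^m,\qquad
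\nabla V_i(\xi)f_i(\xi)\le\bar\lambda(i)V_i(\xi),\qquad
V_j(g_{i,j}(\xi))\le\bar r(i,j)V_i(\xi)
$$

for all $\xi\in\mathbb R^d$, all $i\in\mathcal I$, and all $j$ with $j=i$ or $(i,j)\in\mathcal J$.

We say that $\Sigma_\Lambda$ is S-GUES *with parameters* $(C,\lambda_0)$ if (2) holds with

$$
K=\left(e^{C}\,\frac{\max_i\bar K_i}{\min_i\underline K_i}\right)^{1/m},\qquad \lambda=\frac{\lambda_0}{m}. \tag{3}
$$

The *weight* of a walk in the graph is the product of $\bar r(i,j)$ over its edges. Let $R(\ell)$ be the largest weight of a walk with $\ell$ edges, so that $R(0)=1$. Throughout, fix $L\ge1$ such that a walk with $L$ edges exists, and put

$$
\rho:=R(L)^{1/L},\qquad P:=\max_{0\le\ell<L}R(\ell)\rho^{-\ell}.
$$

We sort events into *types*, indexed by $\mathcal I_+:=\mathcal I\cup\{s\}$. A nonswitching impulse in mode $i$ has type $i$, and every switching has type $s$. Let $n_i$ be the number of events of type $i$ in $(t_0,t]$, so that $n=\sum_{i\in\mathcal I_+}n_i$. For $i\in\mathcal I$, let $\theta_i$ be the time spent in mode $i$ during $[t_0,t]$, and let $a_i:=\ln\bar r(i,i)$. For the extra type, set

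$$
\theta_s:=t-t_0,\qquad a_s:=\ln\rho,\qquad \bar\lambda(s):=0.
$$

**Lemma 2.3.** *Under Assumption 2.2, every solution of (1) satisfies*

$$
V_{\nu(t)}(x(t))\le P\,e^{E(t)}\,V_{\nu(t_0)}(x_0),\qquad
E(t):=\sum_{i\in\mathcal I_+}\big(\bar\lambda(i)\theta_i+a_in_i\big). \tag{4}
$$

*Proof.* Divide every edge weight by $\rho$, and let $p_i$ be the supremum of the new weights of all walks starting at $i$. The empty walk gives $p_i\ge1$. Any $L$ consecutive edges have new weight at most $1$, so deleting the last $L$ edges of a walk cannot lower its new weight. Hence $p_i\le P$. Prefixing the edge $(i,j)$ to the walks starting at $j$ gives

$$
\bar r(i,j)\,p_j\le\rho\,p_i,\qquad (i,j)\in\mathcal J. \tag{5}
$$

We claim that

$$
W(t):=e^{-E(t)}\,p_{\nu(t)}V_{\nu(t)}(x(t))
$$

is nonincreasing. Between events, $\dot E=\bar\lambda(\nu(t))$, so $\dot W\le0$ almost everywhere. At an event of type $k\in\mathcal I_+$, the exponent $E$ changes by $a_k$, while $p_\nu V_\nu(x)$ is multiplied by at most $e^{a_k}$. This follows from Assumption 2.2, together with (5) when $k=s$. Thus $W(t)\le W(t_0)$, and $1\le p_i\le P$ gives (4). ∎

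By (4), solutions are bounded on bounded time intervals, so maximal solutions exist for all $t\ge t_0$.

## 3. Main results

We first prove the general criterion and then specialize it to activation-time constraints. Every hypothesis involving $\theta_i$ or $n_i$ is required for all $(\nu,\mu)\in\Lambda$ and all $t\ge t_0\ge0$, with constants common to the family.

### 3.1. Average dwell-time conditions

**Assumption 3.1.** For each $i\in\mathcal I_+$ there are $N_0^i\in\mathbb R$ and $T_i\in(0,\infty]$ such that the slack

$$
\delta_i:=N_0^i+\theta_i/T_i-n_i
$$

satisfies $\delta_i\ge0$ if $a_i\ge0$, and $\delta_i\le0$ if $a_i<0$.

For $i\in\mathcal I$ this is Assumption 3.1 of VMH, with $T_i=T_J^i$. For $i=s$ it is their Assumption 3.2 a) when $R(L)\ge1$ and their Assumption 3.2 b) when $R(L)<1$, with $T_s=T_S$. Their further restrictions on the constants, such as $|N_0^i|\ge1$, are not needed.

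Call real numbers $b_i$, $i\in\mathcal I_+$, *multipliers* if they obey the same sign rule: $b_i\ge0$ if $a_i\ge0$, and $b_i\le0$ if $a_i<0$. Given multipliers, define

$$
\lambda_i:=\bar\lambda(i)+\frac{b_i}{T_i},\qquad r_i:=a_i-b_i,\qquad
B:=\ln P+\sum_{i\in\mathcal I_+}b_iN_0^i. \tag{6}
$$

### 3.2. The general criterion

**Theorem 3.2.** *Let Assumptions 2.2 and 3.1 hold, and let $b_i$ be multipliers. If $C_0\in\mathbb R$ and $\lambda_0>0$ satisfy*

$$
\sum_{i\in\mathcal I_+}(\lambda_i\theta_i+r_in_i)\le C_0-\lambda_0(t-t_0+n), \tag{7}
$$

*then $\Sigma_\Lambda$ is S-GUES with parameters $(C_0+B,\lambda_0)$.*

*Proof.* Every product $b_i\delta_i$ is nonnegative. Hence

$$
\begin{aligned}
\ln P+E&\le\ln P+E+\sum_{i\in\mathcal I_+}b_i\delta_i\\
&=B+\sum_{i\in\mathcal I_+}(\lambda_i\theta_i+r_in_i)\;\le\;B+C_0-\lambda_0(t-t_0+n).
\end{aligned}
$$

Insert this in (4), apply $\underline K_i|\xi|^m\le V_i(\xi)\le\bar K_i|\xi|^m$, and take $m$-th roots. ∎

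VMH state their result with coefficients $c_i\ge0$, $i\in\mathcal I_+$. For $b_i=c_ia_i$, the numbers $\lambda_i$ and $r_i$ in (6) are exactly theirs, and (7) is their hypothesis (33). In place of $B$ they use

$$
C_1:=\sum_{i\in\mathcal I}c_iN_0^i\ln\bar r(i,i)+N_S\frac{\ln R(L)}{L}+\ln\hat R,\qquad \hat R:=\max_{0\le\ell<L}R(\ell),
$$

where $N_S=c_sN_0^s$ if $R(L)\ge1$, and $N_S=c_sN_0^s-L$ otherwise.

**Corollary 3.3** (Theorem 3.3 of VMH). *Let Assumptions 2.2 and 3.1 hold, and put $b_i=c_ia_i$ with $c_i\ge0$. Then $B\le C_1$. In particular, if (7) holds with $\lambda_0>0$, then $\Sigma_\Lambda$ is S-GUES with parameters $(C_0+C_1,\lambda_0)$.*

*Proof.* The $b_i$ are multipliers. For $0\le\ell<L$, the number $\rho^{-\ell}$ lies between $1$ and $1/R(L)$. Therefore

$$
C_1-B=\ln\big(\hat R\max\{1,1/R(L)\}\big)-\ln P\ge0. \qquad∎
$$

This completes the proof of the general criterion. Corollary 3.5 of VMH is the special case $\mu=\emptyset$, with $c_i=0$ for $i\in\mathcal I$. If the graph has no edges, the proofs of Lemma 2.3 and Theorem 3.2 apply with $\rho=P=p_i=1$.

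### 3.3. Activation-time conditions

For $i\in\mathcal I_+$, let $\gamma_i:=\bar\lambda(i)+a_i/T_i$. This is the value of $\lambda_i$ for $c_i=1$. For any multipliers,

$$
\lambda_i=\gamma_i-r_i/T_i. \tag{8}
$$

The next hypothesis is Assumption 3.6 of VMH.

**Assumption 3.4.** The modes are partitioned into nonempty groups $\mathcal I_j$. Each group is either *unstable* ($\gamma_i\ge0$ for all its members) or *stable* ($\gamma_i<0$ for all its members). There are $N_a^j\ge0$ and $T_a^j\in\mathbb R$ such that the slack

$$
\eta_j:=T_a^j+N_a^j(t-t_0)-\sum_{i\in\mathcal I_j}\theta_i
$$

satisfies $\eta_j\ge0$ for unstable groups and $\eta_j\le0$ for stable groups.

### 3.4. Explicit conditions for S-GUES

The new slacks are used in the same way as the old ones. Given multipliers, put $M_j:=\max_{i\in\mathcal I_j}\lambda_i$.

**Theorem 3.5.** *Let Assumptions 2.2, 3.1 and 3.4 hold. Suppose that multipliers $b_i$ and a number $\lambda_0>0$ satisfy:*

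- *(i) $M_j\ge0$ for unstable groups and $M_j\le0$ for stable groups;*
- *(ii) $r_i\le-\lambda_0$ for every event type $i\in\mathcal I_+$ that occurs in some member of the family;*
- *(iii) $\lambda_s+\sum_jN_a^jM_j\le-\lambda_0$.*

*Then $\Sigma_\Lambda$ is S-GUES with parameters $\big(B+\sum_jT_a^jM_j,\ \lambda_0\big)$.*

*Proof.* By (i), $M_j\eta_j\ge0$. With (iii), this gives

$$
\sum_{i\in\mathcal I_+}\lambda_i\theta_i
\le\lambda_s(t-t_0)+\sum_jM_j\Big(\eta_j+\sum_{i\in\mathcal I_j}\theta_i\Big)
\le\sum_jT_a^jM_j-\lambda_0(t-t_0).
$$

By (ii), $\sum_{i\in\mathcal I_+}r_in_i\le-\lambda_0n$. Thus (7) holds with $C_0=\sum_jT_a^jM_j$. ∎

Suppose that $\mu=\emptyset$ throughout the family. For $i\in\mathcal I$ we may then take $T_i=\infty$ and $N_0^i=b_i=0$, so that groups are classified by the sign of $\bar\lambda(i)$. With $b_s=c_sa_s$, Theorem 3.5 and $B\le C_1$ give Theorem 3.11 of VMH.

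In general, one choice of multipliers serves for stabilizing, destabilizing and neutral events alike.

**Corollary 3.6.** *Let Assumptions 2.2, 3.1 and 3.4 hold, and suppose that*

$$
\gamma_s+\sum_jN_a^j\max_{i\in\mathcal I_j}\gamma_i<0. \tag{9}
$$

*Then Theorem 3.5 applies with $b_i=a_i+\lambda_0$ for every sufficiently small $\lambda_0>0$. In particular, $\Sigma_\Lambda$ is S-GUES.*

*Proof.* Here $r_i=-\lambda_0$, which gives (ii), and $\lambda_i=\gamma_i+\lambda_0/T_i$. For every $\lambda_0>0$ we have $b_i\ge0$ when $a_i\ge0$, and $M_j\ge0$ for unstable groups. The remaining requirements are $b_i\le0$ when $a_i<0$, $M_j\le0$ for stable groups, and (iii). These finitely many inequalities are strict at $\lambda_0=0$, so they persist by continuity. ∎

**Corollary 3.7** (Theorem 3.10 of VMH, corrected). *Let Assumptions 2.2, 3.1 and 3.4 hold. Put $b_i=c_ia_i$ with $c_i\ge0$, and suppose that*

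$$
\lambda_0:=-\max\Big\{\lambda_s+\sum_jN_a^jM_j,\ \ r_s,\ \max_{i\in\mathcal I:\,a_i\ne0}r_i\Big\}>0. \tag{10}
$$

*Then $\Sigma_\Lambda$ is S-GUES. The parameters may be taken to be $\big(C_1+\sum_jT_a^jM_j,\ \lambda_0\big)$ provided that:*

- *(P1) $M_j\le0$ for every stable group;*
- *(P2) no nonswitching impulse occurs in a mode with $\bar r(i,i)=1$.*

*Proof.* Every $r_i$ is nonpositive, either by (10) or because $a_i=0$. Hence $\lambda_i\ge\gamma_i$ by (8). Since $N_a^j\ge0$, (10) implies (9), and Corollary 3.6 gives S-GUES.

The inequality $\lambda_i\ge\gamma_i$ also shows that $M_j\ge0$ for unstable groups, so (P1) gives (i). Condition (ii) follows from (10) and (P2), and (iii) follows from (10). Apply Theorem 3.5 and $B\le C_1$. ∎

VMH assert these parameters without (P1) and (P2). The first proviso holds when the $c_i$ are selected as in their Lemma 3.9, and was presumably intended. The second is needed because (10) ignores neutral impulses, whereas (2) counts them. When either proviso fails, Corollary 3.6 still supplies valid constants.

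## 4. Examples

### 4.1. Neither proviso can be omitted

Take $d=1$, $N=2$, $\mathcal J=\{(1,2),(2,1)\}$ and

$$
V_i(x)=x^2,\qquad f_i(x)=\tfrac12\bar\lambda(i)x,\qquad g_{i,j}(x)=\sqrt{\bar r(i,j)}\,x.
$$

Assumption 2.2 then holds with equalities and $m=2$. Let $\bar\lambda(2)=0$ and $\bar r(1,2)=\bar r(2,1)=\bar r(2,2)=e^{-2}$. For $k=0,1,\dots$, mode 1 is active on $[2k,2k+1)$, with one impulse at $2k+\frac12$. Mode 2 is active on $[2k+1,2k+2)$, with no nonswitching impulse.

We have $|n_s-\theta_s|\le1$, $|n_1-\theta_1|\le1$ and $n_2=0$. Choose $L=1$, the groups $\mathcal I_j=\{j\}$, and

$$
T_s=T_1=1,\quad T_2=\infty,\quad N_0^s=N_0^2=-1,\quad T_a^1=T_a^2=0,\quad N_a^2=1,\quad c_1=c_2=c_s=\tfrac12.
$$

Then $\lambda_s=r_s=r_2=-1$ and $\gamma_2=M_2=0$. Complete the data with either row of the following table, in which $t_0=0$.

| $\bar\lambda(1)$ | $\bar r(1,1)$ | $N_0^1$ | $N_a^1$ | $\gamma_1$ | $M_1$ | $r_1$ | Proviso violated | $x(2k)^2/x_0^2$ |
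|---|---|---|---|---|---|---|---|---|
| $3/2$ | $e^{-2}$ | $-1$ | $0$ | $-1/2$ | $1/2$ | $-1$ | (P1) only | $e^{-9k/2}$ |
| $0$ | $1$ | $1$ | $1$ | $0$ | $0$ | $0$ | (P2) only | $e^{-4k}$ |

In both cases, all hypotheses of Theorem 3.10 of VMH hold and (10) gives $\lambda_0=1$. The interval $(0,2k]$ contains $3k$ events. The rate $\lambda=\lambda_0/2$ would therefore require $x(2k)^2\le K^2e^{-5k}x_0^2$ for all $k$. By the last column, no $K$ achieves this.

### 4.2. A family with an unstable subsystem

The first example of VMH has two modes, $m=2$, $\max_i\bar K_i/\min_i\underline K_i\approx1.0122$, and the rounded data

$$
\bar\lambda(1)=-0.5955,\qquad\bar\lambda(2)=8.8284,\qquad
\big(\bar r(i,j)\big)=\begin{pmatrix}0.0121&1.5701\\0.0122&1.5876\end{pmatrix}.
$$

For $L=2$, the dwell-time constants are $(T_1,T_2,T_s)=(0.085,0.024,0.1)$ and $(N_0^1,N_0^2,N_0^s)=(-1,1,-1)$. The groups $\{1\}$ and $\{2\}$ have $(N_a^1,N_a^2)=(0.44,0.56)$ and $(T_a^1,T_a^2)=(-0.03,0.03)$.

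Here $\gamma_1<-52.5$, $0<\gamma_2<28.1$ and $\gamma_s<-19.7$. With $b_i=a_i+\lambda_0$, condition (iii) holds whenever $39.51\,\lambda_0\le27.06$. Take $\lambda_0=0.68$. Then $b_1,b_s<0<b_2$, $M_1\approx-44.5$ and $M_2\approx56.4$, so Theorem 3.5 applies, with $B+\sum_jT_a^jM_j\approx11.63$.

By (3), this gives $\lambda=0.34$ and $K<340$. The values tabulated by VMH for $L=2$, from the same functions $V_i$, are $\lambda\approx0.30$ and $K\approx683$.

## 5. Conclusions

The general criterion of VMH follows from a constant rescaling of the Lyapunov-type functions and the addition of nonnegative slack terms, with no loss in its constants. The activation-time criteria follow by adding a second set of slacks. Under the Lyapunov, dwell-time and activation-time assumptions, the single inequality (9) suffices for S-GUES, even with neutral impulses or switchings. The particular constants of Theorem 3.10 of VMH are valid under (P1) and (P2), and can fail without either.
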